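# Random Pilot Powers Give Polynomial-Time Joint Active User Detection and Channel Estimation Near the Minimum Pilot Length for Any Known Channel Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies joint active user detection (AUD) and channel estimation (CE) with $N$ users, $M$ antennas and pilots of length $T$. Each user is active independently with probability $\rho$, and its channel lies in a known subspace. The subspaces may overlap arbitrarily. For channels with a density, a dimension count shows that recovery needs about $\mu$ pilot symbols, where $\mu$ is an explicit spatial load. We prove that a polynomial-time receiver comes within any fixed factor greater than one of this bound, provided $T$ exceeds a polylogarithm of $MN/\rho$. The users scale Gaussian pilots by random, widely spread powers, and the receiver alternates least squares with an energy test. It uses neither the fading law nor the noise level. For any channels independent of the pilots, with high probability, noiseless recovery is exact and noisy recovery is stable. In the grouped Rayleigh model with fixed covariance matrices and a growing number of users, the power spread and the noise amplification are independent of the number of users and of the noise level. Below the threshold in that model, every choice of pilots and receiver has an error floor. Our constants are very large, so the results locate the high-SNR threshold but do not give practical operating points.

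## I. Introduction

In grant-free access, a base station (BS) must find the active users and estimate their channels from short, non-orthogonal pilots. Pilot symbols are taken from the coherence block, so a basic design question is how few of them a computationally feasible receiver needs.

The standard Bayesian receiver is approximate message passing (AMP) [2]. Jiang, Wang and Poor [1] analyzed it by the replica method for users grouped by channel covariance, and evaluated two cases: isotropic channels, and groups in mutually orthogonal subspaces. In the isotropic case, the predicted gap between AMP and the Bayes-optimal receiver disappears as the number of antennas grows; see also [3], [4]. In the correlated case it survives in large arrays, because each user occupies only a few spatial dimensions. They suggested closing the gap by pilot design, and left open the treatment of unknown priors and the design of spatial processing. Covariance-based detectors [5] can find the active users with shorter pilots, but do not recover their instantaneous channels in that regime.

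More is known for one antenna. The noiseless limit is one measurement per active user [6]. Spatially coupled matrices [7] attain it with AMP, stably in noise, when the signal is i.i.d. with a known prior [8]. The scheme closest to ours is that of Fletcher, Rangan and Goyal [9]. They shape the *received* powers exponentially and detect the users in the known order of those powers, with a relative pilot overhead of order $\log N/\log(1+\mathrm{SNR})$. Unknown fading destroys that order.

For overlapping subspaces, identifiability with known activity was studied in [10], [11]. Those papers settle identical and orthogonal subspaces and give a dimension bound in general. Conditions that range over all subspaces, like the one used below, occur in the Brascamp–Lieb inequality [12] and in thresholds for random linear codes [13]. None of these results supplies a receiver for unknown activity.

We prove that the dimension bound can be approached in polynomial time for every arrangement of known subspaces. The contributions are as follows.

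- First, we analyze stagewise matching pursuit [14] under log-uniform pilot powers. Suppose the projectors onto the active users' subspaces sum to at most $(1-\varepsilon)T$ times the identity, and $T$ is at least polylogarithmic in the system size. Then any fixed channels are recovered stably with high probability (Theorem 1).
- Second, for independent activity, a single spatial processing matrix reduces every arrangement to this case. The receiver then works for $T$ within any fixed factor greater than one of the spatial load $\mu$, under the same polylogarithmic condition (Theorem 2). The subspaces may all differ, and $M$ and $N$ may be much larger than $T$.
- Third, in the Rayleigh model of [1] with fixed, arbitrary covariance matrices, one pilot design gives mean square error $O(\sigma^2)$ with high probability at every pilot ratio above the threshold. Here $\sigma^2$ is the noise variance. Below the threshold, no design avoids an error floor (Theorem 3).

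The main difficulty is that the receiver reuses the same pilot symbols in every round and makes many false alarms. The usual analysis of greedy recovery [15] rules out false alarms, at the cost of a factor $\log N$. We instead show that the falsely selected pilots are close to fresh Gaussian ones. We also show that random powers force progress against every residual at once.

## II. System Model

### A. Random Access with Known Channel Subspaces

User $k\in\{1,\dots,N\}$ has an activity indicator $a_k\in\{0,1\}$ and a channel $h_k$ in a known nonzero subspace $U_k\subseteq\mathbb C^M$. Let $P_k$ be the orthogonal projector onto $U_k$. For correlated Rayleigh fading, $U_k$ is the range of the covariance matrix. Put $s_k=a_kh_k$, let $S$ have rows $s_k^{\mathsf T}$, and let $\mathcal A=\{k:a_k=1\}$. User $k$ has the pilot $\sqrt{p_k}f_k\in\mathbb C^T$, which is known to the BS. The received signal is

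$$Y=\sum_{k=1}^N\sqrt{p_k}\,f_ks_k^{\mathsf T}+W.\tag{1}$$

The activities and channels are independent of the pilots and powers.

For achievability we make one assumption on the noise $W$. Given the activities and channels, the vectors $f_k$ of the inactive users are independent of the collection formed by $W$, the powers and the other $f_k$.

*Remark 1.* This assumption covers thermal noise. It also covers channels that lie only approximately in $U_k$. If an active user's channel is $h_k+h_k'$, the term $\sum_{k\in\mathcal A}\sqrt{p_k}f_kh_k'^{\mathsf T}$ can be included in $W$.

*Remark 2.* An estimate $\hat S$ yields a detector: declare user $k$ active when $\|\hat s_k\|>\theta$. The false alarms and the missed users with $\|h_k\|>2\theta$ together number at most $\|\hat S-S\|_F^2/\theta^2$. We therefore state the results for $\hat S-S$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm.

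### B. Spatial Load

Suppose the $a_k$ are i.i.d. Bernoulli$(\rho)$. Define the *spatial load*

$$\mu=\rho\max_{V\ne0}\frac{\sum_k\dim(U_k\cap V)}{\dim V},\tag{2}$$

where $V$ ranges over the subspaces of $\mathbb C^M$. A dimension count shows that it limits every scheme.

**Proposition 1.** Let the channels be independent of the activities, and let $W$ be independent of everything else, possibly zero. The following hold for all pilots and all receivers.

1. If $(h_k)_k$ has a density on $\bigoplus_kU_k$ and $T\le(1-\varepsilon)\mu$, then $\Pr(\hat S=S)\le e^{-\varepsilon^2\mu/2}$.
2. If the $h_k$ are independent circular Gaussian vectors whose covariances have range $U_k$ and nonzero eigenvalues at least $\beta$, then $\mathbb E\|\hat S-S\|_F^2\ge\beta(\mu-T)$.

*Proof:* See Appendix A.

## III. Analysis of Stagewise Joint AUD and CE

### A. Pilots and Receiver

Fix a margin $\varepsilon\in(0,1/2]$, a number $\Omega\ge1$ and an integer $J\in\{1,\dots,N\}$. Define

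$$\lambda_j=8\log\frac{150\,j\,\Omega}{\varepsilon},\qquad\gamma=\frac{10^5\lambda_J}{\varepsilon^2}.\tag{3}$$

Draw, all independently,

$$f_k\sim\mathcal{CN}(0,I_T/T),\qquad\log p_k\sim\mathrm{Uniform}[-\gamma,0].\tag{4}$$

Write (1) as $y=\sum_kX_kz_k+w$ in $\mathbb C^T\otimes\mathbb C^M$. Here $z_k=\sqrt{p_k}s_k$, and $X_k$ maps $x\in U_k$ to $f_k\otimes x$. For a set $D$ of users, let $X_D=[X_k]_{k\in D}$, and let $\Pi_D$ project onto the orthogonal complement of its range. For $v=(v_1,\dots,v_T)$ with $v_t\in\mathbb C^M$, put

$$\Gamma(v)=\frac1T\sum_{t=1}^Tv_tv_t^*.$$

The receiver starts from $D_0=\emptyset$. In round $j=1,\dots,N$ it computes

$$v=\Pi_{D_{j-1}}y,\qquad D_j=D_{j-1}\cup\big\{k:\|X_k^*v\|^2>\lambda_j\operatorname{tr}(P_k\Gamma(v))\big\}.\tag{5}$$

It then computes the least-squares estimate $\hat z=X_{D_N}^+y$, extends it by zero outside $D_N$, and outputs $\hat s_k=\hat z_k/\sqrt{p_k}$.

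This is stagewise orthogonal matching pursuit with false-alarm thresholding [14]. Each user's threshold is set by the residual energy in its own subspace. The receiver solves $N+1$ least-squares problems, so it uses a number of arithmetic operations polynomial in $M$, $N$ and $T$.

### B. Error Bound

Define

$$\delta=CMN^2T\exp\!\big(-c\,\varepsilon^4T/\lambda_N^2\big).\tag{6}$$

This is small once $T\ge C\varepsilon^{-4}\log^3(MNT\Omega/\varepsilon)$.

**Theorem 1.** Fix any active set $\mathcal A$ and any channels $h_k\in U_k$. Suppose that

$$\sum_{k\in\mathcal A}P_k\preceq(1-\varepsilon)T\,I,\qquad\sum_{k=1}^NP_k\preceq\Omega T\,I.\tag{7}$$

With the pilots (4), the receiver (5) satisfies, with probability at least $1-\delta$,

$$\|\hat S-S\|_F\le e^{\gamma}\Big(\|W\|_F+e^{-c\varepsilon^2J}\|S\|_F\Big).\tag{8}$$

If $J=N$, the term containing $\|S\|_F$ can be omitted.

*Proof:* See Appendix F.

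The proof rests on four lemmas. The first concerns a fixed set of users. It is a variant of the bounds of Haagerup and Thorbjørnsen [16] for Gaussian matrices with operator coefficients. We prove it with the standard decomposition of a Gaussian variable into creation and annihilation operators.

**Lemma 1.** Let $B$ index a finite family of subspaces, possibly with repetitions, each with an independent $\mathcal{CN}(0,I_T/T)$ pilot. If $\sum_{k\in B}P_k\preceq(1-\varepsilon)TI$, then with probability at least $1-2MTe^{-\varepsilon^3T/128}$,

$$\tfrac{\varepsilon}{6}\|x\|\le\|X_Bx\|\le2.1\|x\|\quad\text{for all }x.$$

*Proof:* See Appendix B.

Lemma 1 does not apply to $D_N$, because a false alarm is selected for having an atypical pilot. The next lemma replaces that pilot by a nearby unbiased one.

**Lemma 2.** Let $\nu=\mathcal{CN}(0,I_T/T)$, let $0<q\le1/4$, and let $E$ be a Borel set with $\nu(E)\le q$. Let $\xi$ take values in $\mathbb C^T\cup\{*\}$, with $\Pr(\xi\in B)\le2\nu(B\cap E)$ for all Borel $B\subseteq\mathbb C^T$. Then $\xi$ can be coupled with $(\chi,g)\sim\mathrm{Bernoulli}(4q)\otimes\nu$ so that

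$$\xi\ne*\quad\Longrightarrow\quad\chi=1\ \text{ and }\ \|\xi-g\|^2\le\frac{\log(1/q)}T.$$

The coupling can be chosen as a measurable function of the law of $\xi$.

*Proof:* See Appendix C.

From now on, put $\tau=\varepsilon/24$ and $L=8/\tau^2$. By (3), $\gamma\ge16L\lambda_J$.

**Lemma 3.** Under the assumptions of Theorem 1, with probability at least $1-\delta/2$,

$$\tau\|x\|\le\|X_{\mathcal A\cup D_N}x\|\le3\|x\|\quad\text{for all }x.\tag{9}$$

*Proof:* See Appendix D.

The last lemma is where the random powers enter. Define, for $x,u\ge0$,

$$\psi(x,u)=\big(x\sqrt u-x^2/L\big)_+.$$

This is comparable to $Lu$ only when the amplitude $x$ is comparable to $L\sqrt u$. A log-uniform amplitude rarely lies near a prescribed level. The lemma says that this remains true, in aggregate, when the levels come from a matrix $\Gamma$ chosen after the powers are seen.

**Lemma 4.** Under the assumptions of Theorem 1, with probability at least $1-\delta/2$,

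$$\sum_{k\in\mathcal A}\psi\big(\|z_k\|,\operatorname{tr}(P_k\Gamma)\big)\le\frac{4LT}{\gamma}\operatorname{tr}\Gamma\quad\text{for all }\Gamma\succeq0.\tag{10}$$

*Proof:* See Appendix E.

## IV. Spatially Correlated Channel

### A. Spatial Processing Matrix

Condition (7) involves the norm of a sum of projectors. Since $\dim(U_k\cap V)\le\operatorname{tr}(P_kP_V)$, where $P_V$ projects onto $V$, we always have $\mu\le\rho\|\sum_kP_k\|$. The two sides can be far apart, but a change of coordinates on the array brings them together.

Let the columns of $B_k$ be an orthonormal basis of $U_k$.

**Lemma 5.** For every $\bar\mu>\mu$, the equation

$$\Sigma=I+\frac{\rho}{\bar\mu}\sum_kB_k\big(B_k^*\Sigma^{-1}B_k\big)^{-1}B_k^*\tag{11}$$

has a solution $\Sigma\succeq I$. The projectors $\tilde P_k$ onto the subspaces $\Sigma^{-1/2}U_k$ satisfy

$$\rho\sum_k\tilde P_k\preceq\bar\mu I.\tag{12}$$

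Iterating the right side of (11) from $I$ converges to $\Sigma$ geometrically, with ratio at most $1-1/\|\Sigma\|$.

*Proof:* See Appendix G.

This is a form of Brascamp–Lieb scaling [12], [17], and we include the proof for completeness. With $\bar\mu=T$, equation (11) is also the formal high-SNR limit of the state evolution in [1] when the activities are known.

### B. Recovery Near the Spatial Load

The BS applies $\Sigma^{-1/2}$ to each received antenna vector, runs (5) with the subspaces $\Sigma^{-1/2}U_k$, and applies $\Sigma^{1/2}$ to the estimates. The matrix $\Sigma$ is computed once, before any signal is received.

**Theorem 2.** Let the $U_k$ be arbitrary, let the $a_k$ be i.i.d. Bernoulli$(\rho)$, and let the channels $h_k\in U_k$ have any joint law. Suppose that $0<\varepsilon\le1/4$ and

$$\mu<\bar\mu\le(1-2\varepsilon)T.$$

Let $\Sigma\succeq I$ satisfy (12), and put $\kappa=\|\Sigma\|$ and $\Omega=1/\rho$. Then, with probability at least $1-\delta-Me^{-\varepsilon^2T/3}$,

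$$\|\hat S-S\|_F\le\sqrt\kappa\,e^{\gamma}\Big(\|W\|_F+e^{-c\varepsilon^2J}\|S\|_F\Big).\tag{13}$$

If $J=N$, the term containing $\|S\|_F$ can be omitted. In particular, recovery is then exact when $W=0$.

*Proof:* See Appendix H.

For a target accuracy $\eta\in(0,1)$, one can take $J=\min\{N,\lceil C\varepsilon^{-4}\log(\kappa/(\rho\varepsilon\eta))\rceil\}$. Then (13) gives

$$\|\hat S-S\|_F\le\sqrt\kappa\left(\frac{\log(e\kappa/\eta)}{\rho\varepsilon}\right)^{C/\varepsilon^2}\|W\|_F+\eta\|S\|_F.\tag{14}$$

Here the noise amplification depends on $M$, $N$ and the subspaces only through $\kappa$.

### C. Grouping Channel Model

In the model of [1] there are $G$ groups of $K$ users, with i.i.d. Bernoulli$(\rho)$ activity. The channels are independent of each other and of the activities. In group $g$ they have law $\mathcal{CN}(0,\mathcal C_g)$, with $\mathcal C_g\ne0$. The noise is independent of everything else and has i.i.d. $\mathcal{CN}(0,\sigma^2)$ entries. The quantities $M$, $G$, $\rho$ and $\mathcal C_g$ are fixed, while $K\to\infty$ and $T/K\to\alpha$. Put

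$$\alpha^\star=\rho\max_{V\ne0}\frac{\sum_g\dim(\operatorname{range}\mathcal C_g\cap V)}{\dim V}.$$

**Theorem 3.** In this model the following hold.

1. If $\alpha>\alpha^\star$, there are $\varepsilon$, $J$, $\Sigma$ and a constant $C_0$, all independent of $K$ and $\sigma$, such that for every $\sigma\ge0$ the receiver of Theorem 2 satisfies
$$\Pr\Big(\tfrac1N\|\hat S-S\|_F^2\le C_0\sigma^2\Big)\to1.$$
2. If $\alpha<\alpha^\star$, there is $c_0>0$ such that $\liminf\frac1N\mathbb E\|\hat S-S\|_F^2\ge c_0$ for all pilots, all receivers and all $\sigma\ge0$.

*Proof:* See Appendix I.

### D. Discussion

For isotropic channels $\alpha^\star=G\rho$, and for orthogonal groups $\alpha^\star=\rho$. In the experiments of [1], with $\rho=0.1$ and five groups, these values are $0.5$ and $0.1$. The AMP transitions reported there, at finite SNR, are near $0.625$ and $0.14$.

Overlap between groups need not be expensive. Index the antennas by the pairs of groups, and let group $g$ occupy the coordinates whose pair contains $g$. The group projectors sum to $2I$, so $\alpha^\star=2\rho$ for every $G\ge2$. No two groups are orthogonal. A scheduler that serves only orthogonal groups together therefore needs a total pilot ratio of at least $G\rho$.

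The grouping itself is not needed. Let $U_k$ be spanned by $(e^{\mathrm im\phi_k})_{m=1}^M$, with known i.i.d. uniform phases $\phi_k$. Then $\mathbb EP_k=I/M$. If $N/(M\log 2M)\to\infty$, the bound (15) below gives $\|\sum_kP_k\|=(1+o(1))N/M$ with high probability. Theorem 2 applies with $\Sigma=I$, so, when $\delta$ is small, the receiver handles nearly $MT$ active users.

The next proposition records two familiar facts that put (14) in context. The first is the capacity argument used, for example, in [18].

**Proposition 2.** Let $M=1$, so that $\mu=\rho N$, and let the noise be independent with i.i.d. $\mathcal{CN}(0,\sigma^2)$ entries.

1. Let $h_k=1$ and $\rho\le1/2$, and let the pilots have total energy at most $N$. If $\mathbb E\|\hat S-S\|_F^2\le\mu/16$, then
$$1+\frac{\mu}{T\sigma^2}\ge\Big(\frac{1-\rho}{\rho}\Big)^{3\mu/(4T)}.$$
2. Let $h_k\sim\mathcal{CN}(0,1)$, let $\rho$ be small enough, and let $T\le c\mu\log(1/\rho)$. Then the state evolution of Bayesian AMP with equal-power Gaussian pilots keeps a mean square error of at least $c\rho$ per user, for every $\sigma$.

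*Proof:* See Appendix J.

Thus, when $T=O(\mu)$, a power of $1/\rho$ in (14) cannot be avoided in general. Also, the saving in pilot length over equal-power AMP is unbounded as $\rho\to0$.

## V. Conclusion

For known channel subspaces, independent activity and channels with a density, we have shown that the pilot length needed for joint AUD and CE at high SNR is the spatial load, to first order. It is approached in polynomial time whenever it exceeds a polylogarithm of the system size. The receiver needs no fading law, and the subspaces need not be orthogonal.

Three questions remain. 1) The exponent $C/\varepsilon^2$ in (14) has not been optimized, and the power spread in our proof is far beyond practical values. The best trade-off between spread and pilot length is unknown. 2) We do not attain the Bayes-optimal error at finite SNR. 3) The receiver must know each user's subspace, so learning the grouping jointly with the channels is not covered.

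## Appendix

We use two bounds from [19]. Let $Z_i$ be independent $M\times M$ matrices with $0\preceq Z_i\preceq RI$ and $\sum_i\mathbb EZ_i\preceq mI$. Then

$$\Pr\Big(\Big\|\sum_iZ_i\Big\|>(1+x)m\Big)\le Me^{-x^2m/(3R)},\qquad0\le x\le1.\tag{15}$$

For independent uniform signs $\zeta_k$, projectors with $\sum_kP_k\preceq TI$, and $\theta\ge0$,

$$\mathbb E\exp\Big(\theta\Big\|\sum_k\zeta_kP_k\Big\|\Big)\le2Me^{\theta^2T/2}.\tag{16}$$

### A. Proof of Proposition 1

Reveal $\mathcal A$ and $W$ to the receiver, and let $V$ attain the maximum in (2). The observation is a linear function of $(h_k)_{k\in\mathcal A}$ that maps $\bigoplus_{k\in\mathcal A}(U_k\cap V)$ into $\mathbb C^T\otimes V$. Its kernel therefore has dimension at least $(Z-T)\dim V$, where

$$Z=\sum_ka_k\frac{\dim(U_k\cap V)}{\dim V}.$$

The terms of $Z$ are independent and lie in $[0,1]$, and $\mathbb EZ=\mu$.

If the kernel is nontrivial and the channels have a density, the posterior has no atoms. Hence $\Pr(\hat S=S)\le\Pr(Z\le T)$, and the lower Chernoff bound gives part 1.

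For part 2, whiten each $h_k$ within $U_k$. The posterior covariance of the whitened vector is the projector onto the kernel of the whitened observation map. The error is thus at least $\beta$ times the kernel dimension, whose mean is at least $\mu-T$. ∎

### B. Proof of Lemma 1

Let $\xi_{tk}=\sqrt Tf_{kt}$, which are independent standard complex Gaussians. Let $\mathcal P_d$ be the space of polynomials of degree at most $d$ in $\xi$ and at most $d$ in $\bar\xi$. We allow vector coefficients, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the Gaussian $L^2$ inner product and norm.

For an index $i=(t,k)$, let $\partial_i=\partial/\partial\xi_i$ and $\bar\partial_i=\partial/\partial\bar\xi_i$. Integration by parts gives $\partial_i^*=\xi_i-\bar\partial_i$. Hence multiplication by $\xi_i$ equals $\partial_i^*+\bar\partial_i$, and

$$\langle\partial_i^*x,\partial_l^*x'\rangle=\mathbf 1_{i=l}\langle x,x'\rangle+\langle\partial_lx,\partial_ix'\rangle.\tag{17}$$

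The self-adjoint operator $\sum_i\partial_i^*\partial_i$ is triangular in the monomial basis of $\mathcal P_d$. Its diagonal entries are the degrees in $\xi$. Therefore

$$\sum_i\|\partial_ix\|_2^2\le d\|x\|_2^2,\qquad x\in\mathcal P_d.\tag{18}$$

Both (17) and (18) also hold with $\bar\partial$ in place of $\partial$.

Let $x=(x_k)_{k\in B}$, where $x_k\in\mathcal P_d$ takes values in $U_k$. Write $\sqrt TX_Bx=y^++y^-$, with

$$y^+_t=\sum_k\partial_{tk}^*x_k,\qquad y^-_t=\sum_k\bar\partial_{tk}x_k.$$

By (17),

$$\|y^+\|_2^2=T\|x\|_2^2+\sum_{t,k,l}\langle\partial_{tl}x_k,\partial_{tk}x_l\rangle.$$

By Cauchy–Schwarz and (18), the last sum has absolute value at most $d\|x\|_2^2$.

Next, $y^-\in\mathcal P_d$ and $\|y^-\|_2^2=\sum_k\langle x_k,\sum_t\bar\partial_{tk}^*P_ky^-_t\rangle$. The same two tools give

$$\sum_k\Big\|\sum_t\bar\partial_{tk}^*P_ky_t^-\Big\|_2^2=\sum_{k,t}\|P_ky_t^-\|_2^2+\sum_{k,s,t}\langle\bar\partial_{sk}P_ky_t^-,\bar\partial_{tk}P_ky_s^-\rangle\le\big((1-\varepsilon)T+d\big)\|y^-\|_2^2.$$

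So $\|y^-\|_2^2\le((1-\varepsilon)T+d)\|x\|_2^2$.

Take $d=\lfloor\varepsilon T/4\rfloor$. Then

$$\frac\varepsilon4\le\sqrt{1-\tfrac\varepsilon4}-\sqrt{1-\tfrac{3\varepsilon}4}\le\frac{\|X_Bx\|_2}{\|x\|_2}\le\sqrt{1+\tfrac\varepsilon4}+\sqrt{1-\tfrac{3\varepsilon}4}\le2.$$

Let $H=X_B^*X_B$, and let $H_d$ be the compression to $\mathcal P_d$ of multiplication by $H$. We have shown that the spectrum of $H_d$ lies in $[u,4]$, where $u=\varepsilon^2/16$. Put $m=2+u/2$.

Multiplication by $H$ maps $\mathcal P_i$ into $\mathcal P_{i+1}$. Hence $(H-m)^de=(H_d-m)^de$ for every constant vector $e$. Sum over an orthonormal basis of $\bigoplus_kU_k$, which has $\operatorname{tr}\sum_kP_k\le MT$ elements. This gives

$$\mathbb E\operatorname{tr}(H-m)^{2d}\le MT(2-u/2)^{2d}.$$

An eigenvalue of $H$ outside $[u/2,4+u/2]$ contributes at least $2^{2d}$ to the trace. By Markov's inequality, such an eigenvalue exists with probability at most $MT(1-u/4)^{2d}\le2MTe^{-\varepsilon^3T/128}$. Finally, $\sqrt{u/2}\ge\varepsilon/6$ and $\sqrt{4+u/2}\le2.1$. ∎

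### C. Proof of Lemma 2

Let $\Phi$ be the standard normal distribution function. Put $r=-\Phi^{-1}(q)\le\sqrt{2\log(1/q)}$. For $B\subseteq\mathbb C^T$, let $B^+$ be its open neighborhood of radius $r/\sqrt{2T}$.

Suppose $\nu(B)=\Phi(x)\le q$. The Gaussian isoperimetric inequality [20] gives $\nu(B^+)\ge\Phi(x+r)$. Since $\Phi$ is log-concave, $\Phi(x+r)/\Phi(x)$ is nonincreasing in $x$. At $x=-r$ it equals $1/(2q)$. Hence $\nu(B)\le2q\,\nu(B^+)$. Applying this to $B\cap E$ gives, for every Borel $B$,

$$\Pr(\xi\in B)\le4q\,\nu(B^+).\tag{19}$$

Define a closed relation $\mathcal R$ between $\mathbb C^T\cup\{*\}$ and $\{0,1\}\times\mathbb C^T$. The isolated point $*$ is related to everything, and $f$ is related to $(1,g)$ when $\|f-g\|\le r/\sqrt{2T}$.

Strassen's theorem [21, Thm. 11] states that two laws on Polish spaces have a coupling supported on a closed relation if every open set has mass at most that of the set of points related to it. For sets containing $*$ this condition is trivial. For the other sets it is (19).

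The couplings so obtained are the optimal plans for the continuous cost $\min\{1,\operatorname{dist}(\cdot,\mathcal R)\}$. Optimal plans can be selected measurably in the marginals [22, Cor. 5.22]. ∎

### D. Proof of Lemma 3

*Probability of one false alarm.* Fix $v$ and let $f_k\sim\nu$. Then $\|X_k^*v\|^2$ is a nonnegative Gaussian quadratic form with mean $\operatorname{tr}(P_k\Gamma(v))$. If the mean is zero, the test in (5) never fires. Otherwise the form divided by its mean is a convex combination $Q$ of unit exponential variables, and $\mathbb Ee^{Q/2}\le2$ by Jensen's inequality. So the set of pilots that pass the test in round $j$ has $\nu$-measure at most

$$q_j=2e^{-\lambda_j/2}.$$

By (3), $\sum_jq_j\le1/4$.

*Revealing the pilots.* Let $\mathcal G$ be generated by $W$, the powers and the active users' pilots. Then $y$ is $\mathcal G$-measurable. Given $\mathcal G$, the inactive users' $f_k$ are i.i.d. with law $\nu$.

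Visit the pairs $(j,k)$ with $k\notin\mathcal A$ in lexicographic order. At $(j,k)$, reveal $\xi_{jk}=f_k$ if $k\in D_j\setminus D_{j-1}$, and reveal $\xi_{jk}=*$ otherwise.

The residual in round $j$ is determined by $\mathcal G$ and the values revealed in earlier rounds. So each step for a user not yet selected asks whether $f_k$ lies in a set $E_{jk}$ determined by the history, with $\nu(E_{jk})\le q_j$. By induction, the unrevealed pilots are independent given the history. Each has law $\nu$ conditioned to avoid its earlier test sets, whose union has measure at most $1/4$. Consequently,

$$\Pr(\xi_{jk}\in B\mid\text{history})\le2\nu(B\cap E_{jk}),\qquad B\subseteq\mathbb C^T.$$

For a user already selected, this holds with $E_{jk}=\emptyset$.

Apply Lemma 2 conditionally at each step. Generate $(\chi_{jk},g_{jk})$ from the history, $\xi_{jk}$ and fresh auxiliary randomness. This reveals nothing further about the hidden pilots. Given everything before the step, $(\chi_{jk},g_{jk})$ has the fixed law $\mathrm{Bernoulli}(4q_j)\otimes\nu$. These pairs are therefore mutually independent and independent of $\mathcal G$. If an inactive user $k$ is selected in round $j$, then

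$$\chi_{jk}=1,\qquad\|f_k-g_{jk}\|^2\le\frac{\lambda_j}{2T}.\tag{20}$$

*Load of the false alarms.* Since $\lambda e^{-\lambda/4}\le2$, equations (3) and (7) give

$$\mathbb E\sum_{j,k}\chi_{jk}\lambda_jP_k\preceq16\,\Omega T\sum_je^{-\lambda_j/4}\,I\preceq\frac{\varepsilon^2T}{600}I.$$

By (15), except with probability $Me^{-\varepsilon^2T/(1800\lambda_N)}$,

$$\sum_{j,k}\chi_{jk}\lambda_jP_k\preceq\frac{\varepsilon^2T}{300}I.\tag{21}$$

*Conditioning of the matrix.* Condition on values of the $\chi_{jk}$ that satisfy (21). Form a matrix $\tilde X$ from the blocks $X_k$ with $k\in\mathcal A$, together with one block with pilot $g_{jk}$ and subspace $U_k$ for each pair with $\chi_{jk}=1$. Its pilots are i.i.d. with law $\nu$, and its projectors sum to at most $(1-\varepsilon/2)TI$. By Lemma 1, its singular values lie in $[\varepsilon/12,2.1]$, except with probability $2MTe^{-\varepsilon^3T/1024}$.

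The matrix $X_{\mathcal A\cup D_N}$ equals a column submatrix of $\tilde X$ plus a perturbation $\Delta$. Sum over the false alarms $k$, with $j$ the round in which $k$ was selected. By (20) and (21),

$$\Delta\Delta^*=\sum(f_k-g_{jk})(f_k-g_{jk})^*\otimes P_k\preceq I_T\otimes\sum\frac{\lambda_j}{2T}P_k\preceq\frac{\varepsilon^2}{600}I.$$

Thus $\|\Delta\|\le\varepsilon/24$, which proves (9). The two failure probabilities sum to at most $\delta/2$. ∎

### E. Proof of Lemma 4

We may assume $\gamma\le T$, since otherwise (6) makes the claim vacuous. Users with $h_k=0$ contribute nothing and are discarded. Put $x_k=\|z_k\|$. The variables $\log x_k$ are independent and have densities at most $2/\gamma$. Hence

$$\mathbb E\psi(x_k,u)\le\frac2\gamma\int_0^{L\sqrt u}\Big(\sqrt u-\frac xL\Big)dx=\frac{Lu}{\gamma}.\tag{22}$$

As a function of $u$, $\psi(x,u)$ is nondecreasing and vanishes at zero. It is $(L/2)$-Lipschitz, because its derivative is $x/(2\sqrt u)$ where $\sqrt u>x/L$ and is zero elsewhere.

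Fix $b>0$ and define

$$Z_b=\sup_{\Gamma\succeq0,\ \operatorname{tr}\Gamma=b}\Big|\sum_{k\in\mathcal A}\big[\psi(x_k,\operatorname{tr}P_k\Gamma)-\mathbb E\psi(x_k,\operatorname{tr}P_k\Gamma)\big]\Big|.$$

We use the contraction principle [20, Thm. 4.12]. For a convex increasing $F$, $1$-Lipschitz functions $\varphi_k$ vanishing at zero, and a bounded set of vectors $(u_k)$, it states that

$$\mathbb EF\Big(\tfrac12\sup\Big|\sum_k\zeta_k\varphi_k(u_k)\Big|\Big)\le\mathbb EF\Big(\sup\Big|\sum_k\zeta_ku_k\Big|\Big).$$

Symmetrize, which costs a factor of two, and apply this principle conditionally on the $x_k$. Together with (16), this gives

$$\mathbb Ee^{\theta Z_b}\le\mathbb E\exp\Big(2\theta Lb\Big\|\sum_{k\in\mathcal A}\zeta_kP_k\Big\|\Big)\le2Me^{2\theta^2L^2b^2T}.$$

Optimizing over $\theta$ yields $\Pr(Z_b>LTb/\gamma)\le2Me^{-T/(8\gamma^2)}$. Outside this event, (22) and (7) imply

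$$\sum_{k\in\mathcal A}\psi(x_k,\operatorname{tr}P_k\Gamma)\le\frac{2LTb}\gamma\quad\text{whenever }\operatorname{tr}\Gamma=b.\tag{23}$$

We need (23) for all $b=2^i$ with $i\in\mathbb Z$. Call such a $b$ *relevant* if, for some $k\in\mathcal A$,

$$e^{-\gamma}\|h_k\|^2/L^2<b<(N\gamma\|h_k\|)^2.$$

Note that $\operatorname{tr}P_k\Gamma\le b$. If $b$ is not relevant, each term in (23) is either zero or at most $x_k\sqrt b\le b/(N\gamma)$. So (23) holds deterministically.

Since $L\le\gamma\le T$, there are at most $CN(\gamma+\log N)\le CN^2T$ relevant values. Also $\gamma\le10^5\lambda_N/\varepsilon^2$. A union bound therefore gives (23) for all dyadic $b$ with probability at least $1-\delta/2$.

Any nonzero $\Gamma\succeq0$ can be multiplied by a factor in $[1,2)$ so that its trace is dyadic. Monotonicity of $\psi$ in $u$ now gives (10). ∎

### F. Proof of Theorem 1

Work on the event where (9) and (10) hold. The rest of the proof is deterministic. Put $\omega=\|w\|$ and

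$$m_j^2=\sum_{k\in\mathcal A\setminus D_j}\|z_k\|^2.$$

The sequence $m_j$ is nonincreasing. In round $j$, let $v$ be the residual and put $u_k=\lambda_j\operatorname{tr}(P_k\Gamma(v))$.

**Claim.** Suppose that $\tau m_{j-1}>5\omega$ and

$$\sum_{k\in\mathcal A}\psi(\|z_k\|,u_k)\le\tfrac14\|v\|^2.\tag{24}$$

Then $m_j^2\le(1-\tau^2/225)\,m_{j-1}^2$.

Write $m=m_{j-1}$ and $D=D_{j-1}$. By (9), the distance from $\sum_{k\in\mathcal A\setminus D}X_kz_k$ to the range of $X_D$ is at least $\tau m$. Hence

$$\|v\|\ge\tau m-\omega>\tfrac45\tau m>4\omega.\tag{25}$$

Since $v$ is orthogonal to the range of $X_D$,

$$\|v\|^2=v^*y\le\sum_{k\in\mathcal A\setminus D}\|X_k^*v\|\,\|z_k\|+\omega\|v\|.\tag{26}$$

The noise term is at most $\|v\|^2/4$.

An active user that is not selected in this round has $\|X_k^*v\|\le\sqrt{u_k}$. Its term in (26) is thus at most $\|z_k\|^2/L+\psi(\|z_k\|,u_k)$. By (25), $m^2/L=\tau^2m^2/8\le\|v\|^2/4$. With (24), the unselected users therefore contribute at most $\|v\|^2/2$.

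The selected active users must supply the remaining quarter. Cauchy–Schwarz and (9) give

$$\tfrac14\|v\|^2\le3\|v\|\,(m_{j-1}^2-m_j^2)^{1/2}.$$

By (25), $(m_{j-1}^2-m_j^2)^{1/2}\ge\tau m/15$. This proves the claim.

For $j\le J$, apply (10) to $\lambda_j\Gamma(v)$, whose trace is $\lambda_j\|v\|^2/T$. Since $\gamma\ge16L\lambda_J$, we obtain (24). Thus

$$m_N\le m_J\le\max\big\{5\omega/\tau,\ e^{-\tau^2J/450}\|z\|\big\}.$$

Each round to which the claim applies selects a new active user. Hence, if (24) holds in every round $j\le N$ with $\tau m_{j-1}>5\omega$, then $m_N\le5\omega/\tau$. This is the case when $J=N$.

By (9), the least-squares error on $D_N$ is at most $(3m_N+\omega)/\tau$. The error outside $D_N$ is $m_N$. So $\|\hat z-z\|\le(4m_N+\omega)/\tau$. Dividing by $\sqrt{p_k}$ costs a factor of at most $e^{\gamma/2}$. Since $\|z\|\le\|S\|_F$ and $21/\tau^2\le e^{\gamma/2}$, both statements of the theorem follow. ∎

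### G. Proof of Lemma 5

For $\Theta\succ0$, define

$$\Psi(\Theta)=\bar\mu(\operatorname{tr}\Theta-\log\det\Theta)+\rho\sum_k\log\det(B_k^*\Theta B_k).$$

We show that $\Psi$ attains its infimum, following the flag argument of [12].

Take a minimizing sequence, with eigenvalues $\theta_1\le\dots\le\theta_M$. Pass to a subsequence whose eigenbases converge to $e_1,\dots,e_M$. Let $V_i=\operatorname{span}(e_1,\dots,e_i)$ and

$$I_k=\{i:\dim(U_k\cap V_i)>\dim(U_k\cap V_{i-1})\}.$$

The square matrix with rows $e_i^*B_k$, $i\in I_k$, is nonsingular. Indeed, in a basis of $U_k$ adapted to the flag, it is triangular with nonzero diagonal. By continuity and the Cauchy–Binet formula, along the subsequence,

$$\log\det(B_k^*\Theta B_k)\ge\sum_{i\in I_k}\log\theta_i-O(1).$$

Let $n_i=\rho\,|\{k:i\in I_k\}|$. By (2), $n_1+\dots+n_i\le\mu i$ for every $i$. Summation by parts gives $\sum_i(\mu-n_i)\log\theta_i\le\mu M(\log\theta_M)_+$. Therefore

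$$\Psi(\Theta)\ge\bar\mu\sum_i\theta_i-(\bar\mu-\mu)\sum_i\log\theta_i-\mu M(\log\theta_M)_+-O(1).$$

Since $\bar\mu>\mu$, the right side tends to infinity if $\theta_1\to0$ or $\theta_M\to\infty$. So a minimizer $\Theta\succ0$ exists.

Setting the gradient to zero gives (11) with $\Sigma=\Theta^{-1}$. Multiplying (11) on both sides by $\Sigma^{-1/2}$ gives $I=\Sigma^{-1}+(\rho/\bar\mu)\sum_k\tilde P_k$, which proves (12).

The sum in (11) is monotone and homogeneous of degree one in $\Sigma$. Let $\kappa=\|\Sigma\|$. If an iterate satisfies $(1-x)\Sigma\preceq\Sigma_n\preceq\Sigma$, then

$$\Sigma\succeq\Sigma_{n+1}\succeq I+(1-x)(\Sigma-I)\succeq\big(1-x(1-1/\kappa)\big)\Sigma.$$

The starting point $I$ satisfies the hypothesis with $x=1-1/\kappa$. ∎

### H. Proof of Theorem 2

By (12), $\sum_k\tilde P_k\preceq(T/\rho)I$. By (15), $\sum_{k\in\mathcal A}\tilde P_k\preceq(1-\varepsilon)TI$ except with probability $Me^{-\varepsilon^2T/3}$. Condition on activities and channels for which this holds, and apply Theorem 1 to the transformed system. Since $\Sigma\succeq I$, the transformation does not increase $\|W\|_F$ or $\|S\|_F$. Undoing it multiplies the error by at most $\sqrt\kappa$. ∎

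### I. Proof of Theorem 3

Part 2 follows from Proposition 1 with $\mu=\alpha^\star K$.

For part 1, choose $\alpha'\in(\alpha^\star,\alpha)$ and $\varepsilon\le1/4$ with $\alpha'<(1-2\varepsilon)\alpha$. With $\bar\mu=\alpha'K$, equation (11) does not depend on $K$. Fix its solution $\Sigma$ and work in the transformed system, whose channels are $\tilde h_k=\Sigma^{-1/2}h_k$.

There is a constant $\beta$, depending only on the model and $\Sigma$, such that with probability tending to one,

$$\sum_k\|\tilde h_k\|^2\le\beta T,\qquad|\{k:\|\tilde h_k\|^2\le x\}|\le\beta Tx+T^{2/3}\quad\text{for all }x>0.\tag{27}$$

The first bound is the law of large numbers. For the second, $\Pr(\|\tilde h_k\|^2\le x)$ is at most $x$ divided by the largest covariance eigenvalue. In each group, the empirical distribution function is uniformly within $K^{-0.4}$ of the true one with probability tending to one, by the Dvoretzky–Kiefer–Wolfowitz inequality [23].

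For any fixed $J$, events (9) and (10) also have probability tending to one. We show that, if $J$ is a large enough constant, (24) holds in every round $j\le N$ with $\tau m_{j-1}>5\omega$. For $j\le J$ this was proved in Appendix F.

Let $j>J$ and argue by induction. Since $m_i$ is nonincreasing, the claim applied in all earlier rounds. Hence $m_{j-1}^2\le\beta Te^{-\tau^2(j-1)/225}$. Also $\|v\|\le3m_{j-1}+\omega\le4m_{j-1}$, so

$$u_k\le\bar u:=\frac{\lambda_j\|v\|^2}{T}\le16\beta\lambda_je^{-\tau^2(j-1)/225}.$$

The value $\psi(\|z_k\|,u_k)$ is at most $L\bar u/4$. It vanishes unless $\|\tilde h_k\|^2\le e^\gamma L^2\bar u$. By (27),

$$\sum_{k\in\mathcal A}\psi(\|z_k\|,u_k)\le\frac{\|v\|^2}4\Big(16\beta^2L^3\lambda_j^2\,e^{\gamma}e^{-\tau^2(j-1)/225}+L\lambda_NT^{-1/3}\Big).$$

By (3), $e^\gamma$ is a constant times a fixed power of $J$, and $J<j$. So we can fix $J$, independently of $K$ and $\sigma$, such that the first term in parentheses is at most $1/2$ for all $j>J$. The second term tends to zero as $K\to\infty$. This proves (24).

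Appendix F now gives $m_N\le5\omega/\tau$, and hence $\|\hat S-S\|_F\le\sqrt\kappa\,e^\gamma\|W\|_F$. Finally, $\|W\|_F^2\le2MT\sigma^2$ with probability tending to one, and $T/N\to\alpha/G$. ∎

### J. Proof of Proposition 2

For part 1, round each estimate to the nearer of $0$ and $1$. The expected number of wrong decisions is at most $\rho N/4$. Let $H$ be the binary entropy function. Fano's inequality and concavity give

$$I(S;Y)\ge N\big(H(\rho)-H(\rho/4)\big)\ge\tfrac34\mu\log\tfrac{1-\rho}\rho.$$

The Gaussian capacity bound gives $I(S;Y)\le T\log(1+\mu/(T\sigma^2))$. Comparing the two proves part 1.

For part 2, the state evolution is $v_{i+1}=\sigma^2+(N/T)\operatorname{mmse}(v_i)$, with $v_0=\sigma^2+\mu/T$. Here $\operatorname{mmse}(v)$ is the minimum error in estimating $s=ah$ from $s+\sqrt v\,n$, where $n\sim\mathcal{CN}(0,1)$.

Let $\ell=\log(1/\rho)$ and $v=1/\ell$. The event

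$$a=1,\qquad\tfrac14\le|h|\le\tfrac12,\qquad|n|\le\sqrt\ell/4$$

has probability at least a constant times $\rho$. On this event the observation has modulus at most $3/4$, so the posterior probability of activity is at most $\rho e^{9\ell/16}/(1-\rho)$. For small $\rho$, the posterior mean then has modulus at most $1/8$. Hence $\operatorname{mmse}(1/\ell)\ge c\rho$ for an absolute constant $c\le1$.

If $T\le c\mu\ell$, then $v_0\ge1/\ell$. Since $\operatorname{mmse}$ is nondecreasing, $v_i\ge1/\ell$ implies $v_{i+1}\ge1/\ell$. The error therefore stays at least $c\rho$. ∎
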